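\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\sgn}{sgn}

\title{Generalized Integrated Gradients:\\
A short proof of existence and uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the existence and uniqueness theorem
for Generalized Integrated Gradients (GIG) \citep{merrill}, which assigns
credit to the inputs of a model that jumps across axis-parallel hyperplanes.
Each jump is recorded as a multilinear polynomial. Applying ordinary Integrated
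Gradients to that polynomial gives existence, and substituting step functions
into it gives uniqueness. Read verbatim, the original theorem is false. We
prove it with the hypotheses that its original proof uses, and with a
correction for paths that start or end on a hyperplane. Counterexamples show
why these adjustments are needed.
\end{abstract}

\section{Introduction}

A model that combines decision trees with neural networks can be hard to
explain. Given two inputs with different scores, one would like to say how much
of the difference is due to each variable. Cooperative game theory offers the
value of \citet{shapley} for changes that happen in steps, and that of
\citet{aumann} for changes that happen gradually. The second is known in
machine learning as Integrated Gradients (IG) \citep{sty}.

\citet{merrill} introduced GIG for models with both kinds of change. It
integrates the gradient along the segment between the inputs, then adds a
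vector $\zeta_j$ for each interior discontinuity and vectors $\iota_0,\iota_1$
for the endpoints. Their main theorem says that exactly one choice of these
vectors satisfies eight axioms. Their argument subdivides the path, computes
the credit of each orthant by a recursion, constructs the endpoint terms
separately, and appeals to the uniqueness of IG.

The proof given here needs none of these steps, nor Shapley's uniqueness
theorem. Its tools are multilinear interpolation and the fundamental theorem of
calculus. It allows any number of simultaneous crossings, treats endpoints and
interior points together, and uses only four of the axioms for uniqueness.

The printed theorem cannot be proved word for word, because its axioms
contradict one another. Apart from small repairs noted beside the axioms, our
statement differs from it as follows.
\begin{enumerate}
\item Three assumptions of the original proof are made explicit. The
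fundamental theorem of calculus holds between crossings. Symmetry does not
depend on the origin, unit or direction of an axis (their Section~5.2). Each
$\zeta_j$ is computed from the limits of the model in the orthants around its
crossing (their Section~5.5).
\item The endpoint terms are computed from limits taken inside the box spanned
by the two inputs. This is a real change. The original endpoint terms violate
the axioms, as does every rule that uses the same data
(Example~\ref{ex:end}). When neither endpoint is on a hyperplane, our formula
is the original one.
\end{enumerate}

\section{Background}

\subsection{Differential credit allocation}

Let $f:\R^n\to\R$ be a model and let $s,e\in\R^n$. We write $f$ in \emph{path
coordinates} as
\[
F(t)=f\bigl(s_1+t_1(e_1-s_1),\dots,s_n+t_n(e_n-s_n)\bigr),\qquad t\in\R^n .
\]
The segment from $s$ to $e$ becomes the diagonal from $\zero=(0,\dots,0)$ to
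$\one=(1,\dots,1)$, and IG becomes
\[
I(F)=\int_0^1(\nabla F)(\alpha\one)\,d\alpha\ \in\R^n .
\]
We write $[A]$ for $1$ if $A$ is true and $0$ otherwise.

\begin{definition}[Differential credit allocation]\label{def:basic}
A rule $\Xi(f,s,e)\in\R^n$ is a \emph{differential credit allocation} if it has
the following four properties.
\begin{description}
\item[Efficient] $\sum_i\Xi_i(f,s,e)=f(e)-f(s)$.
\item[Linear] $\Xi(f,s,e)$ is linear in $f$.
\item[Insensitive to null variables] $\Xi_i(f,s,e)=0$ if $f$ does not depend
on $x_i$.
\item[Symmetric] $\Xi_i(f,s,e)=\Xi_j(f,s,e)$ if exchanging $t_i$ and $t_j$
leaves $F$ unchanged.
\end{description}
\end{definition}

\citet{merrill} print efficiency with the opposite sign; we use the sign of
their formulas.

\subsection{Earlier work}

\citet[Section~8.1]{merrill} remark that their interior terms are the Shapley
values of a game on orthants, and \citet{ward} describe GIG in this way. These
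are the closest precedents for our treatment. The idea of splitting a model
into a step part and a remainder is also in \citet{merrill}.
\citet{hentschel} expresses IG for trees as a sum of jumps, and
\citet{mertens} had extended the diagonal formula to nonatomic games with
jumps.

We borrow two classical ideas. \citet{owen} obtained the Shapley value by
integrating the gradient of a multilinear polynomial along the diagonal; see
\citet{sun} for its use in attribution. The monomial argument in
Lemma~\ref{lem:single} is the unanimity-game argument of \citet{shapley}.
Everything we need from these sources is proved below.

\section{Two troublesome credit assignment problems}

If $f(x)=\sum_if_i(x_i)$, the first three axioms force
$\Xi_i(f,s,e)=f_i(e_i)-f_i(s_i)$, since each summand can give credit only to
its own variable \citep[see also][]{ward}. This is enough to expose two
problems with the original statement.

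\begin{example}[Symmetry]
The printed axiom asks for $\Xi_i=\Xi_j$ whenever $f$ is symmetric in $x_i$ and
$x_j$, whatever $s$ and $e$ may be. But $x_1+x_2$ must receive $(1,2)$ between
$(0,0)$ and $(1,2)$. The axiom therefore has to take the path into account.
\end{example}

\begin{example}[Endpoints]\label{ex:end}
Let $s=(0,0)$ and $e=(1,1)$. The tree ensembles
\[
[x_1\ge0]-[x_2\ge0]\qquad\text{and}\qquad[x_1>0]-[x_2>0]
\]
must receive $(0,0)$ and $(1,-1)$ respectively. Both vanish near every point of
the segment other than $s$, so all their credit lies in $\iota_0$. Yet they
agree at $s$ and on all four open quadrants. Hence $\iota_0$ cannot be computed
from $f(s)$ and the orthant limits at $s$. The rule of
\citet[Sections~5.4 and~6]{merrill} uses just these data, and returns
$(\frac12,-\frac12)$ for both models.
\end{example}

\section{Intuitive description of the proof}

Take $F(t)=(2t_1+4t_2)\,[t_1>\frac12]\,[t_2>\frac12]$. The score rises by $6$
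along the diagonal, but $I(F)=(1,2)$ accounts for only $3$. The rest is a jump
at the midpoint. Let $z_i\in\{0,1\}$ record whether $t_i$ has passed
$\frac12$. The four quadrant limits at the midpoint are then the values of the
polynomial $3z_1z_2$.

This polynomial does two jobs. It is smooth, so we can apply $I$ to it, which
gives the missing credit $(\frac32,\frac32)$. It also defines the step function
$3\,[t_1>\frac12]\,[t_2>\frac12]$, whose credit is forced by the axioms and
whose subtraction removes the jump from $F$. The general proof consists of
these two observations.

\section{Generalized Integrated Gradients}

We first describe the models. Finitely many thresholds on each axis cut that
axis into open intervals and points. A \emph{cell} is a product of such pieces.
As in \citet{merrill}, $f$ is \emph{piecewise continuous off a set of
orthogonal hyperplanes} if $f(x)=g(x,D(x))$, where $g$ is continuous and
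$D:\R^n\to\R^\ell$ is constant on each open cell.

\begin{definition}[Admissibility]\label{def:adm}
Such an $f$ is \emph{admissible} for $s,e$ if there is a partition
$0=\alpha_0<\dots<\alpha_m=1$ such that, on each interval
$(\alpha_j,\alpha_{j+1})$,
\begin{enumerate}
\item $F$ is continuous at $\alpha\one$ for every $\alpha$, and differentiable
there for almost every $\alpha$, with integrable gradient;
\item $\alpha\mapsto F(\alpha\one)$ is absolutely continuous.
\end{enumerate}
\end{definition}

Some such condition is implicit in the GIG formula: its integral must exist,
and it would not be efficient for the Cantor function. Suppose that $D$ is
constant on every cell, as it is for trees with any convention for ties. If $g$
is $C^1$ in $x$, then $f$ is admissible for all $s,e$. If $g$ is locally
Lipschitz in $x$, then $f$ is admissible whenever it is differentiable at
almost every point of the segment. For fixed $s,e$ the admissible models form a
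vector space, by common refinement of partitions. All rules below are defined
on these spaces.

\begin{definition}[Jump polynomial]\label{def:jump}
For $\alpha\in[0,1]$ and $z\in\{0,1\}^n$, let
\begin{equation}\label{eq:limit}
F_\alpha(z)=\lim_{\epsilon\downarrow0}F(t^\epsilon),\qquad
t_i^\epsilon=
\begin{cases}
\min(\alpha+\epsilon,1)&z_i=1,\\
\max(\alpha-\epsilon,0)&z_i=0.
\end{cases}
\end{equation}
Extend $F_\alpha$ to $\R^n$ as the multilinear polynomial
\begin{equation}\label{eq:interp}
F_\alpha(z)=\sum_{S\subseteq\{1,\dots,n\}}F_\alpha(\one_S)
\prod_{i\in S}z_i\prod_{i\notin S}(1-z_i),
\end{equation}
where $\one_S$ is the indicator vector of $S$. We say that $F$ \emph{jumps} at
$\alpha$ if $F_\alpha$ is not constant.
\end{definition}

Jumps occur only at the $\alpha_j$. For $0<\alpha<1$ the numbers in
\eqref{eq:limit} are the orthant limits. At the two ends,
$F_0(\zero)=f(s)$ and $F_1(\one)=f(e)$.

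For small $\epsilon$, the point at which \eqref{eq:limit} evaluates $f$ stays
in one cell. So the limits exist whenever $D$ is constant on every cell. They
also exist for every $D$ when neither endpoint is on a hyperplane, since that
cell is then open.\footnote{The definition of the class allows $D$ to be so
irregular on a hyperplane through an endpoint that a limit fails to exist. To
cover this case too, fix a linear extension of $\lim_{\epsilon\downarrow0}$ to
all germs of real functions at $0^+$, and use it in \eqref{eq:limit}. The proof
is unchanged.}

\begin{definition}[Extended Aumann--Shapley axioms]\label{def:ext}
These are the axioms of Definition~\ref{def:basic} and four more.
\begin{description}
\item[Strongly symmetric] $\Xi(f\circ\tau,\tau s,\tau e)=\tau\,\Xi(f,s,e)$ for
every exchange $\tau$ of two coordinates.
\item[Insensitive to remote change] Models that agree on a neighborhood of the
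closed segment from $s$ to $e$ receive the same credit.
\item[Insensitive to constant variables] $\Xi_i(f,s,e)=0$ if $s_i=e_i$.
\item[Reflexive] $\Xi(f,e,s)=-\Xi(f,s,e)$.
\end{description}
\end{definition}

The printed versions of the first two do not apply $\tau$ to the endpoints and
do not require the neighborhood to contain the segment. Both omissions conflict
with efficiency.

\begin{theorem}[GIG]\label{thm:main}
For admissible $f$, put $\iota_0=I(F_0)$, $\iota_1=I(F_1)$ and
$\zeta_j=I(F_{\alpha_j})$ for $0<j<m$, and let
\begin{equation}\label{eq:gig}
\Xi(f,s,e)=I(F)+\iota_0+\iota_1+\sum_{0<j<m}\zeta_j
=I(F)+\sum_{\alpha\in[0,1]}I(F_\alpha).
\end{equation}
\begin{enumerate}
\item[(a)] $\Xi$ satisfies the extended Aumann--Shapley axioms.
\item[(b)] $\Xi$ is the only differential credit allocation that equals $I(F)$
whenever $F$ has no jump.
\item[(c)] The individual terms are unique. Suppose that
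$I(F)+\sum_\alpha c_\alpha$ is a differential credit allocation, where
$c_\alpha$ is any function of $(s,e,\alpha,F_\alpha)$ that vanishes when
$F_\alpha$ is constant. Then $c_\alpha=I(F_\alpha)$ for every $\alpha$.
\end{enumerate}
\end{theorem}

Fix $s$ and $e$. We separate the jumps from one another, find the credit of a
single jump, check the axioms, and then put the pieces together.

\subsection{Separating the jumps}

Let $H_\alpha(y)=[y>\alpha]$ for $0\le\alpha<1$, and let $H_1(y)=[y\ge1]$.
Define
\[
Q^\alpha(t)=F_\alpha\bigl(H_\alpha(t_1),\dots,H_\alpha(t_n)\bigr).
\]
If $s_i=e_i$, then $F$, $F_\alpha$ and $Q^\alpha$ do not depend on their $i$th
variable. Substituting $t_i=(x_i-s_i)/(e_i-s_i)$ for the other variables gives
a model $q^\alpha(x)$ whose expression in path coordinates is $Q^\alpha$. It is
constant on the cells of a grid, so it is admissible.

\begin{lemma}\label{lem:sep}
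$Q^\alpha$ has jump polynomial $F_\alpha$ at $\alpha$ and no jump elsewhere,
and $I(Q^\alpha)=0$.
\end{lemma}

\begin{proof}
The points in \eqref{eq:limit} satisfy $H_\alpha(t_i^\epsilon)=z_i$, also when
$\alpha$ is $0$ or $1$. This gives the first claim. The others hold because
$Q^\alpha$ is constant near $\beta\one$ for every $\beta\ne\alpha$.
\end{proof}

\subsection{Credit for a single jump}

\begin{lemma}\label{lem:single}
Every differential credit allocation gives $q^\alpha$ the credit
$I(F_\alpha)$.
\end{lemma}

\begin{proof}
Expand $F_\alpha$ in monomials $\prod_{i\in T}z_i$. Only indices with
$s_i\ne e_i$ occur. By linearity, it suffices to show that the model
$\prod_{i\in T}H_\alpha(t_i)$ receives $I(\prod_{i\in T}z_i)$. Variables
outside $T$ are null, so both vectors vanish there. If $T\ne\emptyset$, the
model is $0$ at $s$ and $1$ at $e$. Symmetry and efficiency then give each
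variable in $T$ the credit
$1/|T|=\int_0^1y^{|T|-1}\,dy$, as required.
\end{proof}

\subsection{Checking the axioms}\label{sec:check}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The chain rule and the fundamental theorem of calculus give
\[
\sum_iI_i(F)=\sum_{j=0}^{m-1}
\bigl(F_{\alpha_{j+1}}(\zero)-F_{\alpha_j}(\one)\bigr),
\qquad
\sum_iI_i(F_{\alpha_j})=F_{\alpha_j}(\one)-F_{\alpha_j}(\zero).
\]
The total telescopes to $F_1(\one)-F_0(\zero)=f(e)-f(s)$, which is efficiency.
The other axioms hold term by term in \eqref{eq:gig}.
\begin{description}
\item[Linearity] The maps $f\mapsto F$, $F\mapsto F_\alpha$ and $I$ are linear.
\item[Null and constant variables] In either case $F$ does not depend on its
$i$th variable. Neither does any $F_\alpha$, so all the $i$th partial
derivatives vanish.
\item[Both symmetries] The triple $(f\circ\tau,\tau s,\tau e)$ gives
$F\circ\tau$ in path coordinates. We have
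$(F\circ\tau)_\alpha=F_\alpha\circ\tau$, and $I(G\circ\tau)=\tau I(G)$ because
$\tau$ fixes the diagonal. So replacing $F$ by $F\circ\tau$ applies $\tau$ to
\eqref{eq:gig}. This is strong symmetry, and the case $F\circ\tau=F$ is
symmetry.
\item[Remote change] All derivatives and limits are taken at points of the
closed segment.
\item[Reflexivity] Exchanging $s$ and $e$ replaces $F$ by $F(\one-\cdot)$ and
$F_\alpha$ by $F_{1-\alpha}(\one-\cdot)$. A change of variable gives
$I(G(\one-\cdot))=-I(G)$.\qedhere
\end{description}
\end{proof}

\subsection{Uniqueness for compound models}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
If $F$ has no jump, then $\Xi=I(F)$. Let $\Xi'$ be any differential credit
allocation with this property. By Lemma~\ref{lem:sep}, the remainder
$R=F-\sum_{j=0}^mQ^{\alpha_j}$ has no jump, and $I(R)=I(F)$. Linearity and
Lemma~\ref{lem:single} give
\[
\Xi'(f,s,e)=I(R)+\sum_{j=0}^m\Xi'(q^{\alpha_j},s,e)
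=I(F)+\sum_{j=0}^mI(F_{\alpha_j}).
\]
This proves (b). For (c), apply the given rule to $q^\alpha$. The result is
$c_\alpha$ by Lemma~\ref{lem:sep}, and it is $I(F_\alpha)$ by
Lemma~\ref{lem:single}.
\end{proof}

For $0<\alpha<1$, the model $q^\alpha$ is constant near $s$ and near $e$. The
uniqueness of the $\zeta_j$ therefore does not depend on our treatment of
endpoints. It holds for any endpoint terms that vanish when the model is
constant near the endpoint.

\section{Details of the computation}

The proof did not need explicit coefficients, but they are easy to recover.
Suppose that $F_\alpha$ depends only on a set $K$ of $k$ variables. For models
built from trees, one can take the moving variables that meet a threshold at
time $\alpha$. Differentiate \eqref{eq:interp} and use
$\int_0^1y^a(1-y)^b\,dy=a!\,b!/(a+b+1)!$. For $i\in K$ this gives
\[
I_i(F_\alpha)=\sum_{S\subseteq K\setminus\{i\}}
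\frac{|S|!\,(k-|S|-1)!}{k!}
\bigl(F_\alpha(\one_{S\cup\{i\}})-F_\alpha(\one_S)\bigr).
\]
This is the calculation of \citet{owen}. The weights are the numbers
$\eta_{(k,|S|)}$ of \citet{merrill}, so our $\zeta_j$ are theirs. The same sum
at $\alpha=0$ and $\alpha=1$ gives the corrected endpoint terms. In
Example~\ref{ex:end}, $F_0$ is $0$ for the first model and $z_1-z_2$ for the
second, which yields the required $(0,0)$ and $(1,-1)$.

\section{Discussion}

Three examples show that the conventions in Theorem~\ref{thm:main} cannot
simply be dropped. They are not part of the proof. In this section $D$ is
constant on every cell, and
\[
h_\alpha(d)=\lim_{\epsilon\downarrow0}F(\alpha\one+\epsilon d),
\qquad d\in\{-1,0,1\}^n .
\]

\subsection{Symmetry in path coordinates}

One might require symmetry only when $s_i=s_j$ and $e_i=e_j$. This is known to
be too weak to characterize IG among path methods \citep{lerma}, and
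\citet{lundstrom} restore that characterization for monotone paths by adding
affine invariance. It is too weak here as well.

Let $n=3$. When the numbers $|e_i-s_i|$ are distinct, replace each
$I(F_\alpha)$ as follows. Switch the $z_i$ from $0$ to $1$ one at a time,
crediting each with the change it causes in $F_\alpha$. Average over the
increasing and the decreasing order of $|e_i-s_i|$. The changes telescope, and
reversing the path exchanges the two orders, so this rule is efficient and
reflexive. Weak symmetry concerns only the paths on which nothing was changed,
and the other axioms are immediate. For $f=[x_1,x_2,x_3>0]$ and
$e=-s=(1,2,3)$, the rule gives $(\frac12,0,\frac12)$, whereas GIG gives
$(\frac13,\frac13,\frac13)$.

\subsection{Values on the hyperplanes}

The axioms alone do not make $\zeta_j$ a function of the orthant limits. For
$0<\alpha<1$, let $P^-$ and $P^+$ be the multilinear interpolants of
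$h_\alpha(z-\one)$ and $h_\alpha(z)$ on $\{0,1\}^n$. Replace $I(F_\alpha)$ by
$I(P^-)+I(P^+)$, so that arrival at the corner and departure from it are
credited separately. The checks in Section~\ref{sec:check} still apply:
$h_\alpha(\zero)$ cancels in the total, and reversal exchanges the roles of
$P^-$ and $P^+$. Thus all eight axioms hold, and the rule agrees with IG on
continuous models.

For $f=[x_1\ge0]\,[x_2\ge0]$ and $e=-s=(1,-1)$, we have $P^-=z_1$,
$P^+=1-z_2$ and $F_{1/2}=z_1(1-z_2)$. The new rule gives $(1,-1)$, whereas GIG
gives $(\frac12,-\frac12)$.

\subsection{Values beyond the endpoints}

The last calculation also shows that, when a path is cut at a corner, our two
new endpoint terms need not add up to the old $\zeta_j$. This additivity is not
one of the axioms, although \citet{merrill} use it in their construction.
Imposing it would not determine endpoint terms that may look outside the box.

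To see this, let $n=3$ and put
\[
w_3=\sum_{d_1,d_2=\pm1}d_1d_2
\bigl(h_\alpha(d_1,d_2,1)-2h_\alpha(d_1,d_2,0)+h_\alpha(d_1,d_2,-1)\bigr).
\]
Define $w_1,w_2$ likewise, and let $W_\alpha$ have components
$3w_i-(w_1+w_2+w_3)$. These components sum to zero. The vector $W_\alpha$ is
linear and local, commutes with permutations, and is unchanged by
$d\mapsto-d$. It vanishes if $F$ is independent of some variable or continuous
at $\alpha\one$. Adding any fixed multiple of $W_0-W_1$ to a rule therefore
preserves all eight axioms and every $\zeta_j$. It also preserves additivity,
since the added terms cancel at a cut. Yet $W_0-W_1=(-8,-8,16)$ for
$f=\sgn(x_1)\sgn(x_2)\,[x_3\ne0]$, $s=\zero$ and $e=\one$.

\section{Summary}

GIG is IG applied to the model, plus IG applied to each of its jump
polynomials. In this form it inherits its axioms from IG. Subtracting one step
function for each jump shows that four of those axioms determine every added
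term.

\end{document}
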